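# Approximating survivable networks with parallel edges and large requirements

Claude

*Autonomous unpublished manuscript*

## Abstract

In Survivable Network Design with parallel edges (Multi-SND) we are given an undirected graph with edge-costs and pairwise edge-connectivity requirements. The goal is a cheapest multiset of edges that meets the requirements. A ratio tending to 1 as the requirements grow was known when all pairs of terminals have the same requirement. For general requirements, the best ratio we know of is 2.

We show that uniformity is not needed. If every positive requirement is at least $k$, then Multi-SND has a randomized approximation algorithm with ratio $1+O(\log k/k^{1/3})$, independently of the number of nodes and of the largest requirement. If the demand graph is connected, the ratio is $1+O(\log^{3/2}k/\sqrt k)$. For arbitrary requirements we find a multigraph of expected cost at most $1+\varepsilon$ times the optimum that misses each requirement by at most $O(\varepsilon^{-2}\log^3(1/\varepsilon))$. All bounds hold relative to the cut LP.

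## 1 Introduction

### 1.1 Problems considered

All graphs in this paper are undirected. Let $\lambda_H(u,v)$ be the maximum number of edge-disjoint $uv$-paths in a multigraph $H$. We study the following problem.

**Survivable Network Design with parallel edges (Multi-SND)**

*Instance:* A connected graph $G=(V,E)$ with edge-costs $c\ge 0$, and integer requirements $r(u,v)\ge0$ for $u,v\in V$.

*Objective:* Find a min-cost multiset $H$ of edges of $G$ with $\lambda_H(u,v)\ge r(u,v)$ for all $u,v$. Every copy of an edge is paid for.

The pairs with positive requirement form the *demand graph*, and their ends are the *terminals*. Throughout, $k$ is the **smallest positive** requirement. Some particular cases are:

- *Uniform requirements*: $r(u,v)=k$ for all pairs of terminals. If all nodes are terminals, this is the $k$-Edge-Connected Spanning Multi-subgraph ($k$-ECSM) problem.
- *Connected requirements*: the demand graph is connected. This includes rooted requirements, and those of the form $r(u,v)=\min\{r_u,r_v\}$.
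- *Forest requirements*: $r(u,v)\in\{0,k\}$. For $k=1$ this is Steiner Forest.

An edge can be replaced by a shortest path between its ends. We therefore assume that $G$ is complete and that the costs are metric.

For a vector $x\ge 0$ on the edges, let $\lambda_x(u,v)$ be the minimum capacity of a $uv$-cut under capacities $x$. We call $x$ *feasible* if $\lambda_x(u,v)\ge r(u,v)$ for all $u,v$. The *cut LP* asks for a feasible $x$ of minimum cost, and $\mathsf{lp}$ denotes its value.

### 1.2 Previous work and our results

David and Nutov [4] studied node-connectivity under $\beta$-metric costs, which satisfy $c(uw)\le\beta(c(uv)+c(vw))$. For spanning $k$-connectivity in undirected graphs and fixed $\beta<1$ they obtained the ratio $1+O(1/k)$. Their ratio for general requirements is $2\beta/(1-\beta)$, which does not improve as the requirements grow. Both bounds diverge as $\beta\to1$. This raises the question of whether large requirements alone make network design easy, with neither uniformity nor $\beta<1$. We answer it affirmatively for edge-connectivity with parallel edges.

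Jain [8] gave a 2-approximation for general requirements. Pritchard [16] conjectured that $k$-ECSM admits the ratio $1+O(1/k)$. Karlin, Klein, Oveis Gharan and Zhang [9] obtained $1+O(1/\sqrt k)$. Hershkowitz, Klein and Zenklusen [7] proved the conjecture, also for uniform requirements on a subset of the nodes, and showed $1+\Omega(1/k)$ hardness. The constant was improved in [15, 11].

The algorithms of [7, 15, 11] lose an additive constant in connectivity at the cost of the LP. Kumar and Swamy [11] ask whether additive guarantees extend to more general survivable network design. To our knowledge, no ratio tending to 1 with $k$ was known even for forest requirements. See Table 1.

| Requirements | Previous ratio | This paper |
|---|---|---|
| general | $2$ [8] | $1+O(\log k/k^{1/3})$ |
| connected | $2$ [8] | $1+O(\log^{3/2}k/\sqrt k)$ |
| uniform | $1+O(1/k)$ [7, 15, 11] | – |

Table 1: Approximation ratios for Multi-SND, where $k$ is the smallest positive requirement.

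Our algorithms are randomized and run in polynomial time. The connectivity guarantees always hold, and the cost bounds hold in expectation.

**Theorem 1** *For $k\ge2$, Multi-SND admits the following ratios relative to $\mathsf{lp}$:*

- *$1+O(\log k/k^{1/3})$ for general requirements.*
- *$1+O(\log^{3/2}k/\sqrt k)$ for connected requirements.*

*Moreover, for arbitrary requirements and any $0<\varepsilon\le1/2$, one can find a multiset $H$ of edges of expected cost at most $(1+\varepsilon)\,\mathsf{lp}$ such that $\lambda_H(u,v)\ge r(u,v)-O(\varepsilon^{-2}\log^3(1/\varepsilon))$ for all $u,v$.*

Theorem 1 rests on a bound that makes no assumption on the requirements.

**Theorem 2** *Given a Multi-SND instance with metric costs, a spanning tree $T$, and $0<\varepsilon\le 1/2$, one can find a feasible solution of expected cost at most*
$$(1+\varepsilon)\,\mathsf{lp}+O\big(\varepsilon^{-1}\log^3(1/\varepsilon)\big)\cdot c(T).$$

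We do not know whether the ratio $1+O(1/k)$ is achievable for general requirements.

Parallel edges cannot simply be forbidden. Take terminals $u,v,w$ with pairwise requirement $k$, and $k$ disjoint triangles $u_iv_iw_i$ with unit edge-costs. Add the edges $uu_i,vv_i,ww_i$ at cost zero. If each edge may be used only once, every solution needs two edges of each triangle. The LP can put $1/2$ on all triangle edges, so the gap is at least $4/3$ for every $k$.

Several ingredients have predecessors.

- Lemma 4 is a fractional relative of Mader's theorem on paths whose removal reduces edge-connectivity by at most two [14]. Its proof reroutes along a laminar family, as in [17].
- Lemma 5 is in the spirit of the forest decompositions of Chekuri and Shepherd [3].
- Lemma 6 uses symmetrization with an offset [13].
- Section 3.2 charges to the decreasing length of a tree over widely separated scales. This idea comes from the theory of light spanners [2, 1, 12].
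- Section 3.3 alternates grouping and basic solutions, as in Karmarkar and Karp [10].

We use the following known facts.

**Lemma 3 ([8, 5])** *Consider a Multi-SND instance with metric costs.*

(i) *Given an integral $z\ge0$, one can find in polynomial time an integral $z'\ge0$ such that $z+z'$ is feasible, and $c(z')\le 2c(w)$ for every $w\ge0$ for which $z+w$ is feasible.*

(ii) *Let $y\ge0$, and let $F$ be a set of edges with ends in $X\subseteq V$. Every vertex of the polyhedron $\{x\in\mathbb R_+^F: x+y\text{ is feasible}\}$ has at most $2|X|$ non-zero entries.*

(iii) *Deleting non-terminals does not change $\mathsf{lp}$.*

Part (i) is Jain's theorem applied to the residual requirements. Part (ii) follows from his uncrossing lemma: a vertex is determined by a laminar family of cuts that are linearly independent on its support. These cuts have distinct traces on $X$, so there are at most $2|X|$ of them. Part (iii) is a case of the parsimonious property of Goemans and Bertsimas [5].

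### 1.3 Notation

Let $n=|V|$. Let $\delta(S)$ be the set of edges with exactly one end in $S$. We write $x(F)=\sum_{e\in F}x_e$, $d_x(S)=x(\delta(S))$, and $c(x)=\sum_e c(e)x_e$. We identify multisets of edges with integral vectors. For a flow $g$, let $|g|$ be the vector of the amounts carried by the edges.

For any symmetric pairwise values $r$, the function $f(S)=\max\{r(a,b):a\in S,\ b\notin S\}$ is *skew-supermodular* (see [8]). That is,
$$f(A)+f(B)\le\max\{f(A\cap B)+f(A\cup B),\ f(A\setminus B)+f(B\setminus A)\}.$$

## 2 Proof of Theorem 1

In this section we assume Theorem 2. A spanning tree may be far too expensive to apply that theorem directly. We therefore split the instance into parts that have cheap spanning trees. The difficulty is that in the LP solution, the flows of different parts share edges.

**Lemma 4** *Let $x$ be edge capacities in a multigraph on node set $U$, and suppose that $\lambda_x(s,u)\ge t$. Then there is an $su$-flow $g$ of value $t$ with $|g|\le x$ such that $\lambda_{x-|g|}(a,b)\ge\lambda_x(a,b)-2t$ for all $a,b\in U$.*

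**Proof:** Let $f(S)=\max\{\lambda_x(a,b):a\in S,\ b\notin S\}$. Let $Y$ be the polytope of vectors $y\ge0$ such that $y+|g|\le x$ for some $su$-flow $g$ of value $t$. It suffices to find $y\in Y$ with
$$d_y(S)\ge f(S)-2t\tag{1}$$
for all non-empty $S\subseteq U-s$.

Suppose there is no such $y$. By the minimax theorem, some probability distribution $\mu$ on these sets satisfies
$$\max_{y\in Y}\sum_S\mu_S\big(d_y(S)-f(S)+2t\big)<0.$$
Choose $\mu$ to minimize the left side and, subject to that, to minimize $\sum_S\mu_S|S||U\setminus S|$.

The support $\mathcal L$ of $\mu$ is laminar. Otherwise, shift weight from two crossing sets to the pair given by skew-supermodularity. This does not increase the first sum for any $y\ge0$, and it decreases the second. We obtain a contradiction by finding $y\in Y$ that satisfies (1) for all $S\in\mathcal L$.

Order $\mathcal L$ by non-increasing size. Among the $su$-flows of value $t$ with $|g|\le x$, choose $g$ so that the sequence $(d_{|g|}(S))_{S\in\mathcal L}$ is lexicographically minimal. Put $y=x-|g|$.

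Fix $S\in\mathcal L$, and take $a\in S$, $b\notin S$ with $\lambda_x(a,b)=f(S)$. Let $R$ be the strong component containing $a$ in the residual digraph of $g$ induced on $S$. An edge with $y_e>0$ gives residual arcs in both directions, so no such edge joins $R$ to $S\setminus R$. Hence $d_y(S)\ge d_y(R)$.

We claim that no flow-carrying directed path or cycle $P$ leaves $R$ and returns to it. We may assume that only the ends of $P$ lie in $R$. If $P$ stays in $S$, then its reverse is residual, so its inner nodes belong to $R$, a contradiction.

Otherwise $P$ uses an edge of $\delta(S)$. Remove a small amount of flow from $P$, and send it between the ends of $P$ along a residual path inside $R$. This decreases $d_{|g|}(S)$. Every earlier set of $\mathcal L$ contains $S$ or is disjoint from it, so its entry does not increase. This contradicts the choice of $g$ and proves the claim.

Decompose $g$ into paths and cycles. By the claim, each path uses at most two edges of $\delta(R)$ and no cycle uses any. Therefore
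$$d_y(S)\ge d_y(R)\ge d_x(R)-2t\ge\lambda_x(a,b)-2t=f(S)-2t.\qquad\square$$

**Definition 2.1** *The $t$-classes of $x$ are the equivalence classes of the relation $\lambda_x(a,b)\ge t$ on $V$.*

**Lemma 5** *Let $C_1,\dots,C_p$ be the $t$-classes of $x$. There are vectors $x^1,\dots,x^p\ge0$ with $\sum_jx^j\le x$ such that $\lambda_{x^j}(a,b)\ge\lambda_x(a,b)-2t$ for all $j$ and all $a,b\in C_j$.*

**Proof:** Take a Gomory–Hu tree of $x$ [6]. Each tree edge defines a minimum cut between its ends, and $\lambda_x(a,b)$ is the least value of such a cut on the tree path from $a$ to $b$. So the classes are the components left after deleting the tree edges of value less than $t$.

Root the tree, and number the classes so that each comes after its ancestors. Start with $x^1=x$. We add the classes one at a time, modifying the earlier vectors without decreasing connectivity inside their classes.

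Let $j\ge2$. Let $u$ be the top node of $C_j$, and let $W$ be the set of its descendants, including $u$. Then $W$ contains $C_j$ and is disjoint from $C_1,\dots,C_{j-1}$. Also, $\delta(W)$ is a minimum cut between $u$ and its parent, of value $t'<t$.

Contract $V\setminus W$ to a node $s$, and apply Lemma 4 to get an $su$-flow $g$ of value $t'$. This flow saturates $\delta(W)$. Let $x^j$ be $x-|g|$ on the edges inside $W$, and zero elsewhere. Contraction does not decrease connectivity, so $x^j$ has the required property.

Decompose $g$ into paths, ignoring cycles. Each path starts with an edge of $\delta(W)$ and continues inside $W$ to $u$. For each $i<j$, replace the values of $x^i$ inside $W$ as follows. For every $e\in\delta(W)$ with $x_e>0$, give $x^i$ the fraction $x^i_e/x_e$ of every path starting with $e$. The sum of the vectors is still at most $x$.

Let $S$ separate two nodes of $C_i$, and assume by symmetry that $u\notin S$. Each edge $e$ between $S\setminus W$ and $W$ starts paths of total value $x^i_e$ that end at $u$, and these paths cross $\delta(S)$. So the new value of $d_{x^i}(S)$ is at least the old value of $d_{x^i}(S\setminus W)$. The set $S\setminus W$ separates the same two nodes, so their connectivity has not decreased. $\square$

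We first prove the additive statement of Theorem 1. Let $t=\lceil\varepsilon^{-2}\log^3(1/\varepsilon)\rceil$ and $r'=\max\{r-2t,0\}$. The algorithm is as follows.

1. Compute an optimal solution $x$ of the cut LP and its $t$-classes.
2. Compute a forest $F$ in which every class lies in one tree. The vector $x/t$ is feasible for this Steiner Forest instance, so Lemma 3(i) gives $c(F)\le2\,\mathsf{lp}/t$.
3. For each tree $T$ of $F$, apply Theorem 2 to the instance induced on $V(T)$ with requirements $r'$. Return the union $H$ of the solutions.

Every pair with $r'>0$ lies in one class, so $\lambda_H\ge r'$.

Let $\mathsf{lp}_T$ be the LP value of the instance on $V(T)$. The sum of the vectors $x^j$ of Lemma 5 over the classes in $T$ meets the requirements of that instance. By Lemma 3(iii), its cost is at least $\mathsf{lp}_T$. Hence $\sum_T\mathsf{lp}_T\le\mathsf{lp}$, and
$$\mathbb E\,c(H)\le(1+\varepsilon)\,\mathsf{lp}+O\big(\varepsilon^{-1}\log^3(1/\varepsilon)\big)\cdot\frac{2\,\mathsf{lp}}{t}=(1+O(\varepsilon))\,\mathsf{lp}.$$
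Dividing $\varepsilon$ by a constant gives the statement.

Let $q=O(\varepsilon^{-2}\log^3(1/\varepsilon))$ be the additive loss. To meet the requirements exactly, first raise every positive requirement by $q$. This multiplies $\mathsf{lp}$ by at most $1+q/k$. The resulting ratio is $(1+\varepsilon)(1+q/k)$, which is $1+O(\log k/k^{1/3})$ for $\varepsilon=\min\{1/2,\ \log k/k^{1/3}\}$.

For connected requirements, delete the non-terminals. Every cut then has requirement at least $k$. By Lemma 3(i), a minimum spanning tree costs at most $2\,\mathsf{lp}/k$. Theorem 2 with $\varepsilon=\min\{1/2,\ \log^{3/2}k/\sqrt k\}$ gives the second ratio.

## 3 Proof of Theorem 2

We divide the edges of an LP solution into two kinds. *Local* edges are short chords of a few walks of total cost $O(c(T))$, and we round them independently. The remaining *global* edges have their ends in a small region, so basic solutions make them sparse. The main point is that the sizes of these regions, summed over all cost scales, are bounded in terms of $c(T)$.

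We may assume that $\varepsilon=2^{-L}$ for an integer $L\ge2$. It suffices to prove the bound $(1+O(\varepsilon))\,\mathsf{lp}+O(L^3/\varepsilon)\,c(T)$.

### 3.1 Chords of a walk

A *chord* of a walk $Q$ is an edge $e$ together with a subwalk $I_e$ of $Q$ that joins the ends of $e$. Repeated edges of $Q$ are regarded as distinct.

**Lemma 6** *Suppose that chords of $Q$ have values $x_e\in[0,1]$. Let $z_e\in\{0,1\}$ be independent with $\mathbb E z_e=x_e$. There is a vector $w\ge0$ on the edges of $Q$, depending on $z$, such that $d_{z+w}(S)\ge d_x(S)$ for all $S\subseteq V$, and*
$$\mathbb E\,c(w)\le O(\varepsilon)\sum_e x_e\,c(I_e)+O(L^2/\varepsilon)\,c(Q).$$

**Proof:** For an edge $a$ of $Q$, let $E_a=\{e:a\in I_e\}$ and $\ell(a)=x(E_a)$. For $0\le j<L$ put $\eta_j=2^j\varepsilon$. Let $\mathcal A_{a,j}$ be the family of sets
$$\{e\in E_a:\text{ the first edge of }I_e\text{ comes after position }p,\text{ and the last edge lies in }J\},$$
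where $p$ is any position and $J$ is a union of at most $2^j$ intervals of positions. This family contains the empty set. Define
$$D_{a,j}=\max_{A\in\mathcal A_{a,j}}\big[(1-\eta_j)x(A)-z(A)\big],\qquad w_a=\varepsilon\ell(a)+\sum_{j<L}D_{a,j}.$$

Fix $S$, and let $b_1,\dots,b_s$ be the edges of $Q$ in $\delta(S)$, in their order along $Q$. Let $n_e$ be the number of them in $I_e$. A chord $e$ lies in $\delta(S)$ exactly when $n_e$ is odd.

Let $A_{ij}$ be the set of chords $e$ such that $n_e$ is odd, $2^j\le n_e<2^{j+1}$, and $b_i$ is the first of these edges in $I_e$. Then $A_{ij}\in\mathcal A_{b_i,j}$. The sets $A_{ij}$ partition the chords in $\delta(S)$ that have $n_e<1/\varepsilon$, and $\eta_j\le\varepsilon n_e$ on $A_{ij}$. Every other chord in $\delta(S)$ has $x_e\le\varepsilon n_ex_e$. Since $\sum_en_ex_e=\sum_i\ell(b_i)$, we get
$$d_x(S)-d_z(S)\le\sum_{i,j}\big[(1-\eta_j)x(A_{ij})-z(A_{ij})\big]+\varepsilon\sum_en_ex_e\le\sum_iw_{b_i}=d_w(S).$$

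It remains to bound $\mathbb E D_{a,j}$. Write $\eta=\eta_j$. Let $z'$ be an independent copy of $z$, and let $\xi_e$ be independent uniform signs. By Jensen's inequality, replacing $x$ by $z'$ in $D_{a,j}$ does not decrease its expectation. We have
$$(1-\eta)z'_e-z_e=(1-\eta/2)(z'_e-z_e)-(\eta/2)(z'_e+z_e).$$
Exchanging $z_e$ and $z'_e$ whenever $\xi_e=-1$ preserves the distribution. Separating the terms in $z$ from those in $z'$ then gives
$$\mathbb E D_{a,j}\le2\,\mathbb E\max_{A\in\mathcal A_{a,j}}\sum_{e\in A}z_eY_e,\qquad\text{where } Y_e=(1-\eta/2)\xi_e-\eta/2.$$

Condition on $z$, and put $Z=z(E_a)$. On the $Z$ chosen chords, the family $\mathcal A_{a,j}$ has at most $(Z+1)^{1+2\cdot2^j}\le(Z+1)^{3\cdot 2^j}$ traces. Since $\mathbb E\exp(\eta Y_e)\le1$, the sum $\Sigma$ of the $Y_e$ over any one trace satisfies $\mathbb E\exp(\eta\Sigma)\le1$. So the expected maximum is at most $3\cdot2^j\ln(Z+1)/\eta$. By concavity of the logarithm,
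$$\mathbb E D_{a,j}\le(6/\varepsilon)\ln(1+\ell(a)).$$

Finally, $\ln(1+\ell)\le\varepsilon^3\ell+3L$ for all $\ell\ge0$, and $L\varepsilon\le1$. Hence $\mathbb E w_a=O(\varepsilon\ell(a)+L^2/\varepsilon)$. Multiply by $c(a)$ and sum over $a$. $\square$

### 3.2 Local and global edges

Start with an optimal LP solution $x$, and round up its edges of cost zero. We modify $x$ while keeping it feasible. Some edges will be declared *spare*, and all other edges will eventually have integer values. By Lemma 3(i), we then obtain a solution of cost at most the *charge*
$$c(\text{non-spare edges})+2\,c(\text{spare edges}).$$
The initial charge is $\mathsf{lp}$.

To *move* the end $u$ of an edge $uv$ of value $\alpha$ to $u'$, we replace $uv$ by $u'v$ and add a spare edge $uu'$, both of value $\alpha$. Loops are discarded. No cut decreases, and the charge grows by at most $3\alpha\,c(uu')$.

The *scale* of an edge $e$ is the power of two $\tau$ with $\tau/2<c(e)\le\tau$. By the triangle inequality, $\tau<2c(T)$. Divide the scales into $2L+4$ sequences, according to $\log_2\tau$ modulo $2L+4$. We process the sequences one after another.

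Fix a sequence $\tau_1<\tau_2<\cdots$, so that $\tau_{i+1}\ge16\tau_i/\varepsilon^2$. Put $\sigma_i=\varepsilon\tau_i$. Let $E_i$ be the set of original edges of scale $\tau_i$, and let $\mathsf{lp}_i$ be their original contribution to the cost. Their total value is at most $2\,\mathsf{lp}_i/\tau_i$. Hence moving all their ends by distance $O(\sigma_i)$ adds $O(\varepsilon\,\mathsf{lp}_i)$ to the charge.

We maintain an auxiliary tree on a subset of $V$, called the *trunk*. Each trunk edge stands for a walk between its ends, and its *length* is the cost of that walk. At the start of the sequence the trunk is $T$. Before round $i$ the following hold.

(a) Every node of $V$ is within distance $\sigma_i$ of a node of the trunk.

(b) Every trunk edge longer than $\sigma_i/2$ is an edge of $T$.

In round $i$, call an edge *long* if it is longer than $\sigma_i/2$, and let $m_i$ be the number of long edges of $T$. We now describe the round, writing $\tau=\tau_i$ and $\sigma=\sigma_i$.

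**Trimming.** Root the trunk. For a non-root node $v$, let $h(v)$ be the largest trunk distance from the parent of $v$ to a node in the subtree of $v$. Delete all nodes $v$ with $h(v)<\sigma$. What remains is a tree, and every deleted node is within distance $\sigma$ of a remaining node.

Move both ends of each edge of $E_i$ to nearest nodes of the trimmed trunk. By (a), each end moves at most $2\sigma$. So the edges of $E_i$ now cost at most $2\tau$ each.

Split the trimmed trunk into paths at its nodes of degree other than two, and split these paths further by omitting their long edges. Call the resulting paths *threads*. A thread may be a single node. Every trunk node lies on a thread, and the inner nodes of a thread have degree two in the trunk.

**Swapping.** A node is *deep* if it lies on a thread, at distance more than $7\tau$ along it from both ends. Two nodes are *close* if they lie on a common thread, at distance at most $7\tau$ along it.

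While there are deep nodes $p,q$ that are not close and satisfy $c(pq)\le5\tau$, do the following.

1. Let $P$ be the longest initial part, of length at most $7\tau$, of the trunk path from $p$ to $q$.
2. Delete the edges and the inner nodes of $P$ from the trunk, and add the edge $pq$.
3. Replace the thread of $p$ by the two threads left after deleting $P$. Then split the thread containing $q$ at $q$. The edge $pq$ belongs to no thread.

The trunk path from $p$ to $q$ follows the thread of $p$ for a length of more than $7\tau$. So $P$ lies in this thread, avoids $q$, and has length at least $7\tau-\sigma/2\ge6\tau$. Hence the trunk remains a tree, and its length drops by at least $\tau$.

Each swap increases the number of threads by two and makes $p$ an end of a thread. Ends of threads are not deep and are not deleted by later swaps. So there are at most $n$ swaps.

When no swap is possible, call an edge of $E_i$ *local* if its ends are close, and *global* otherwise. For a local edge $e$, let $I_e$ be the subpath of the thread between its ends. Let $\theta_i$ be the number of threads at this moment.

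**Merging.** On each thread, place marks at spacing $7\tau/\varepsilon$ with a uniformly random offset. Cut the thread at the first node at or after each mark. Each piece has length at most $7\tau/\varepsilon+\sigma/2\le8\tau/\varepsilon$.

If $I_e$ is cut at an inner node, declare the local edge $e$ spare. This requires a mark in $I_e$, so it has probability at most $\varepsilon$. The expected increase of the charge is therefore $O(\varepsilon\,\mathsf{lp}_i)$.

Finally, replace each piece by a single trunk edge that stands for the concatenation of its walks. This ends the round.

All new trunk edges have length at most $8\tau/\varepsilon\le\sigma_{i+1}/2$, so (b) is maintained. Every node of $V$ is within distance $2\sigma+7\tau+8\tau/\varepsilon\le16\tau/\varepsilon\le\sigma_{i+1}$ of a node of the new trunk, so (a) is maintained too.

**Lemma 7** *For each sequence of scales, the following hold.*

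(i) *$\sum_i\theta_i\tau_i=O(c(T)/\varepsilon)$.*

(ii) *For $0<\rho\le\tau_i$, the ends of the global edges of $E_i$ can be partitioned into $O(\theta_i\tau_i/\rho)$ groups of diameter at most $\rho$.*

(iii) *There are walks of total cost at most $6c(T)$ such that, for all $i$, every non-spare local edge $e\in E_i$ is a chord of one of them with $c(I_e)\le7\tau_i$.*

**Proof:** (i) Let $\Delta_i\ge0$ be the decrease in the length of the trunk in round $i$. Then $\sum_i\Delta_i\le c(T)$.

A non-root leaf $v$ of the trimmed trunk has $h(v)\ge\sigma_i$. So either its parent edge is long, or a length of at least $\sigma_i/2$ was deleted below it. Hence the trimmed trunk has at most $1+m_i+2\Delta_i/\sigma_i$ leaves.

A tree with $b$ leaves yields at most $2b+m_i+1$ threads, and there are at most $\Delta_i/\tau_i$ swaps. Therefore
$$\theta_i\sigma_i=O(\sigma_i+m_i\sigma_i+\Delta_i).$$
The $\sigma_i$ grow geometrically and are less than $c(T)$, so $\sum_i\sigma_i=O(c(T))$. An edge $a$ of $T$ is counted in $m_i$ only if $\sigma_i<2c(a)$, so $\sum_im_i\sigma_i=O(c(T))$. Thus $\sum_i\theta_i\sigma_i=O(c(T))$, which proves (i).

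(ii) Write $\tau=\tau_i$. Consider the nodes of the trimmed trunk that are not deep when swapping ends, including those deleted by swaps. They lie on at most $3\theta_i$ paths of length at most $7\tau$: two for each thread and one for each swap. Partition them into $O(\theta_i)$ sets of diameter at most $\tau$.

A global edge cannot have two deep ends, since they would allow another swap. Fix one of the sets, and consider the deep ends of the global edges whose other end is in this set. Any two of them are at distance at most $2\tau+\tau+2\tau=5\tau$. As no swap is possible, they are pairwise close, and so they lie on one path of length at most $7\tau$.

Thus all ends of global edges lie on $O(\theta_i)$ paths of length at most $7\tau$. Splitting these paths into intervals of length $\rho$ proves (ii).

(iii) Take the walks represented by the edges of the final trunk, and by the trunk edges deleted in trimming or swapping. Each edge of $T$ and each edge added by a swap occurs exactly once in these walks. A swap in round $i$ adds an edge of cost at most $5\tau_i$ and shortens the trunk by at least $\tau_i$. So the added edges cost at most $5c(T)$ in total.

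For a non-spare local edge $e$, the walk $I_e$ becomes part of a single trunk edge at the end of its round. Trunk edges are never subdivided, so $I_e$ is a subwalk of one of the chosen walks. $\square$

### 3.3 Rounding the edges

**Lemma 8** *The global edges of $E_i$ can be replaced by integral and spare edges, preserving feasibility, so that the charge grows by $O(\varepsilon\,\mathsf{lp}_i+L\theta_i\tau_i)$.*

**Proof:** Omit the index $i$ from $\sigma_i$, $\tau_i$ and $\theta_i$. Initially all global edges of $E_i$ are *pending*. For $\rho=\sigma,2\sigma,4\sigma,\dots,\tau$, do the following.

1. Choose a representative in each group of Lemma 7(ii). Move the ends of the pending edges to their representatives.
2. Keep all other edges fixed, including the spare ones. Replace the values of the pending edges by a cheapest vertex of the polyhedron in Lemma 3(ii).
3. Round these values up to multiples of $1/n$. Fix their integer parts, and keep only the non-zero fractional parts pending.

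After the last iteration, round up the pending edges.

Each step preserves feasibility. The ends of pending edges always remain among the nodes partitioned in Lemma 7(ii). Each end moves a total distance of at most $2\tau$, so every pending edge costs at most $6\tau$.

Step 2 does not increase the charge, and it leaves $O(\theta\tau/\rho)$ non-zero values. Step 3 keeps the encoding lengths polynomial. It changes at most $2n$ values, so it adds $O(\tau)$ to the charge.

The first execution of Step 1 adds $O(\varepsilon\,\mathsf{lp}_i)$. Each later execution moves the ends of $O(\theta\tau/\rho)$ edges of value less than one by distance at most $\rho$, which adds $O(\theta\tau)$. There are $L+1$ iterations. At the end $O(\theta)$ edges are pending, and rounding them up adds $O(\theta\tau)$. $\square$

We can now state the whole algorithm.

1. Solve the cut LP.
2. For each sequence of scales, run the rounds of Section 3.2 and apply Lemma 8 to the global edges of each round.
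3. For every non-spare local edge, keep the integer part of its value and round the fractional part independently at random.
4. Let $z$ consist of all non-spare edges, which are now integral. Complete $z$ to a feasible solution by Lemma 3(i).

There are $O(n^2)$ non-empty scales, and the linear programs can be separated by minimum cut computations. So the algorithm runs in polynomial time.

To analyze Step 3, apply Lemma 6 to each walk of Lemma 7(iii), and declare the vectors $w$ spare. Then no cut decreases, and the expected cost of the non-spare edges is unchanged. The algorithm does not have to compute the vectors $w$, since Lemma 3(i) needs only their existence.

For a local edge $e$, the cost $c(I_e)$ is at most 14 times the original cost of $e$. Hence one sequence of scales increases the expected charge by the following amounts:

- $O(\varepsilon)\sum_i\mathsf{lp}_i$ in Section 3.2.
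- $O(\varepsilon)\sum_i\mathsf{lp}_i+O(L/\varepsilon)\,c(T)$ for the global edges, by Lemmas 8 and 7(i).
- $O(\varepsilon)\sum_i\mathsf{lp}_i+O(L^2/\varepsilon)\,c(T)$ for the local edges, by Lemmas 6 and 7(iii).

Summing over the $2L+4$ sequences, the expected cost of the solution is at most
$$(1+O(\varepsilon))\,\mathsf{lp}+O(L^3/\varepsilon)\,c(T).$$
This proves Theorem 2, and with it Theorem 1.
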